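\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\oP}{o_{\mathbb P}}
\newcommand{\OP}{O_{\mathbb P}}
\newcommand{\toP}{\xrightarrow{\mathbb P}}
\newcommand{\TP}{\mathrm{TP}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\cop}{\mathfrak c}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Topological Residual Asymmetry Finds the Causal Direction\\ at Every Noise Level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Topological Residual Asymmetry (TRA) orients a bivariate additive-noise model by comparing the minimum spanning trees of two rank-standardized residual clouds. Its consistency was asserted for noise of size $o(n^{-2/3}/\sqrt{\log n})$, on the ground that the reverse cloud collapses to a curve. We prove that the same statistic selects the causal direction for non-affine, piecewise smooth mechanisms whether the noise is fixed or vanishes at an arbitrary rate, provided the regressions are accurate at the scale of the noise. The direction is carried by a second-order term of size $n^{-1/3}$, governed by the $\chi^2$ dependence between regressor and residual. We also locate the threshold for collapse, at noise level $n^{-1/3}$. For monotone mechanisms with slope bounded away from zero, the oracle cloud never collapses, so our results correct the original theorem as well as extend it.
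\end{abstract}

\section{Introduction}

In an additive-noise model (ANM), the effect is a function of the cause plus independent noise. Such a representation usually exists in only one direction, which makes it possible to orient a pair from observational data \cite{Hoyer,Peters}. El Bouchattaoui \cite{TRA} proposed to read this asymmetry from geometry. The method, TRA, regresses in both directions, passes to ranks, and measures how many edges of each minimum spanning tree (MST) are long on the scale $n^{-2/3}$. The difference of the two measurements is a score $\Delta_n\in[-1,1]$. The main theorem of that paper \cite[Theorem~3.5]{TRA} asserts that $\Delta_n\to1$ if the noise level satisfies $\sigma_n\sqrt{\log n}=o(n^{-2/3})$ and the reverse regression has error $\oP(n^{-2/3})$. For fixed noise, the paper turns to a different, binned statistic.

We show that the restriction on the noise can be removed without changing the statistic. Even a two-dimensional cloud has some short MST edges. Their proportion is of order $n^{-1/3}$, and dependence between the coordinates increases it. So the sign of $\Delta_n$ remains informative when $\Delta_n\to0$. This gives consistency for noise vanishing at any rate (Theorem~\ref{thm:small}) and for fixed noise (Theorem~\ref{thm:fixed}), with no moment condition. When the mechanism is not monotone and the noise vanishes, the reverse regression need not even be consistent.

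We then ask when $\Delta_n\to1$ actually holds (Theorem~\ref{thm:collapse}). For mechanisms such as $x^2$ on $[-1,1]$, the answer with oracle regressions is exactly $\sigma_n=o(n^{-1/3})$. For regular monotone mechanisms, $\Delta_n\to0$ however small the noise is, and Theorem~3.5 of \cite{TRA} is therefore false as stated. Two of our requirements are stricter than those of \cite{TRA}: the forward error must be $o(\sigma_n)$, and the abstention threshold must be $o(n^{-1/3})$. In neither can $o$ be replaced by $O$ (Proposition~\ref{prop:gauss}).

\section{Related Work}

For a fixed distribution, consistency of regress-then-score procedures is known for entropy scores \cite{Kpotufe} and for HSIC \cite{Mooij}. These results do not address triangular arrays in which the joint law degenerates. At fixed noise, our contribution is that unsmoothed TRA also belongs to the list of consistent procedures.

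Several criteria are designed for low noise. RECI \cite{RECI} compares regression errors for invertible mechanisms, under a postulate relating the slope of the mechanism to the density of the cause. We borrow from it the linearization of the reverse residual as $-\sigma\eps/f'(X)$, but need no such postulate. Daniu\v{s}is \cite{GDECI} recently proved that a rank-based Dirichlet energy orients non-injective mechanisms at each sufficiently small fixed noise level. That method needs no regression. Its guarantee for monotone mechanisms assumes an inequality between conditional variances. Our theorems cover both kinds of mechanism and allow the noise to vary with $n$.

Counting close pairs is a classical way to estimate the integral of a squared density \cite{JJ,LS}, and the dominance of isolated edges in sparse geometric graphs is standard \cite{Penrose}. We use both ideas. Close pairs of residual ranks appear in tests of serial independence \cite{GGR}. For graph functionals of ranks, P\'al, P\'oczos and Szepesv\'ari \cite{PPS} prove consistency in dimension at least three, using the $n^{-1/2}$ accuracy of empirical distribution functions. Yang, Azadkia and Wang \cite{YAW} obtain a divergence as the limit of a planar coverage statistic at scale $n^{-1/2}$. In our problem both the rank error and the regression error may far exceed the scale of the graph, and the signal comes from a vanishing fraction of the points. Most of the proof deals with these two difficulties.

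\section{Theoretical Setup}

Standard tools are recalled in Appendix~\ref{app:bg}, and the proofs are in Appendix~\ref{app:proofs}. We observe $n$ independent copies $(X_i,Y_{n,i})$ of
\[
(X,Y_n),\qquad Y_n=f(X)+\sigma_n\eps,\qquad \eps\text{ independent of }X,\qquad 0<\sigma_n\to\sigma\in[0,\infty).
\]
Put $Y=f(X)+\sigma\eps$ and $m_n(y)=\E[X\mid Y_n=y]$. The indices are split deterministically into a fixed number $K$ of folds, and $k(i)$ denotes the fold of $i$. Given fitted functions $\widehat f_k,\widehat g_k$ for each fold, the forward and reverse clouds are
\[
\bigl\{(X_i,\;Y_{n,i}-\widehat f_{k(i)}(X_i))\bigr\}_{i\le n},\qquad
\bigl\{(Y_{n,i},\;X_i-\widehat g_{k(i)}(Y_{n,i}))\bigr\}_{i\le n}.
\]
In \cite{TRA}, $\widehat f_k$ and $\widehat g_k$ are trained outside fold $k$. We allow them to depend on the data in any way. The \emph{oracle} choice is $\widehat f_k=f$, $\widehat g_k=m_n$.

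\paragraph{Copula standardization.}
Each coordinate of each cloud is replaced by its rank divided by $n+1$, with ties broken arbitrarily. We call the result the \emph{rank cloud}. For a pair $(B,W)$ with a Lebesgue density and copula density $\cop$, Pearson's contingency is
\[
\chi^2(B,W):=\int_{[0,1]^2}\cop^2-1\in[0,\infty].
\]
It vanishes exactly when $B$ and $W$ are independent.

\paragraph{Mesoscopic scale.}
Fix $c_\beta>1$ and a window $[\alpha_n,\beta_n]$ with
\begin{equation}\label{eq:window}
\beta_n=c_\beta\alpha_n,\qquad \liminf_n n^{2/3}\alpha_n>0,\qquad n\alpha_n^2\to0 .
\end{equation}
Define
\[
\rho_n:=\frac\pi6\,n\,(\alpha_n^2+\alpha_n\beta_n+\beta_n^2)\to0 .
\]
The window of \cite{TRA} is $\alpha_n=\kappa n^{-2/3}$, for which $\rho_n\asymp n^{-1/3}$.

\begin{definition}[TRA score and direction \cite{TRA}]
For a rank cloud with Euclidean MST edge lengths $L_1,\dots,L_{n-1}$, let
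\[
\TP:=\frac1{(n-1)(\beta_n-\alpha_n)}\sum_{j=1}^{n-1}\bigl(\min\{L_j,\beta_n\}-\alpha_n\bigr)_+ .
\]
Write $\TP_{Y|X}$ and $\TP_{X|Y}$ for the forward and reverse values, and $\Delta_n:=\TP_{Y|X}-\TP_{X|Y}$. Given $\tau_n\ge0$, the decision $\widehat{\mathrm{dir}}_n$ is $X\to Y$ if $\Delta_n>\tau_n$, is $Y\to X$ if $\Delta_n<-\tau_n$, and is abstention otherwise.
\end{definition}

\paragraph{Core intuition.}
A sample from a copula density $\cop$ has about $\frac\pi2n^2t^2\int\cop^2$ pairs within distance $t$. When $nt^2\to0$, almost all these pairs are MST edges. Averaging over the window suggests $1-\TP\approx\rho_n(1+\chi^2)$. The forward contingency is zero, so $\Delta_n/\rho_n$ should measure the reverse contingency.

For an interval $H$, write $\|e\|_H:=\sup_H|e|+\Lip_H(e)$. If $f$ is monotone, $h$ denotes its inverse, extended continuously by constants outside the range of $f$.

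\begin{assumption}[Model regularity]\label{ass:model}
The cause takes values in a compact interval $I$ and has a density $p_X$. The function $f$ is continuous on $I$. Finitely many breakpoints, including the endpoints, divide $I$ into open pieces. On each piece, $p_X$ is continuous and positive, and $f$ is $C^1$ with $f'\ne0$. The noise has an almost everywhere continuous density $p$ with $\int\sup_{|u|<1}p(z+u)\,dz<\infty$.
\end{assumption}

\begin{assumption}[Forward estimation]\label{ass:fwd}
There are deterministic measurable $f_n$ with $\sup_I|f_n-f|=o(\sigma_n)$ and $\|\widehat f_k-f_n\|_I=\oP(\sigma_n)$ for each $k$.
\end{assumption}

\begin{assumption}[Reverse estimation]\label{ass:rev}
There is an open set $\Omega$ with $\PP(Y\in\Omega)=1$ such that the following holds for each $k$ and each compact interval $H\subset\Omega$. Here $g_n$ and $g$ are deterministic measurable functions that do not depend on $k$ or $H$.
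\begin{enumerate}
\item[(a)] If $\sigma=0$ and $f$ is monotone: $g_n(Y_n)-h(Y_n)=\oP(\sigma_n)$ and $\|\widehat g_k-g_n\|_H=\oP(\sigma_n)$.
\item[(b)] If $\sigma=0$ and $f$ is not monotone: $\Lip_H(\widehat g_k)=\OP(1)$.
\item[(c)] If $\sigma>0$: $g_n(Y_n)-g(Y_n)=\oP(1)$ and $\|\widehat g_k-g_n\|_H=\oP(1)$.
\end{enumerate}
\end{assumption}

\paragraph{Remarks.}
Assumption~\ref{ass:model} allows corners and critical points of $f$. It makes $p$ bounded, and it admits every finite mixture of bounded unimodal densities, including Gaussian, uniform and Cauchy noise. The functions $f_n,g_n$ absorb the bias of a smoother, so only its random part needs a small Lipschitz constant. In (c), the limit $g$ need not be the conditional mean. Section~\ref{sec:examples} checks the assumptions for explicit estimators. When $D=\infty$, the statement $\xi_n\ge D-\oP(1)$ means that $\xi_n\to\infty$ in probability.

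\begin{theorem}[Small-noise TRA consistency at any rate]\label{thm:small}
Let $\sigma_n\to0$, and let Assumptions~\ref{ass:model}--\ref{ass:rev} hold.
\begin{enumerate}
\item[(i)] The forward cloud satisfies $(1-\TP_{Y|X})/\rho_n\toP1$.
\item[(ii)] If $f$ is monotone, then
\[
\Delta_n/\rho_n\ge D_0-\oP(1),\qquad D_0:=\chi^2\bigl(X,\eps/f'(X)\bigr),
\]
and $D_0>0$ if and only if $f$ is not affine.
\item[(iii)] If $f$ is not monotone, then for each $\delta>0$ there is $c>0$ with
\[
\liminf_n\PP\bigl(\Delta_n\ge c\min\{1,\rho_n/\sigma_n\}\bigr)\ge1-\delta .
\]
In particular, $\Delta_n/\rho_n\to\infty$ in probability.
\end{enumerate}
Consequently, $\PP(\widehat{\mathrm{dir}}_n=X\to Y)\to1$ for every non-affine $f$ and every $\tau_n=o(\rho_n)$, including $\tau_n=0$.
\end{theorem}

\subsection{Fixed Noise Regime}

The second-order term is still present when the noise does not vanish. No binning is needed to detect it.

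\begin{theorem}[Fixed-noise TRA consistency]\label{thm:fixed}
Let $\sigma_n\to\sigma>0$, and let Assumptions~\ref{ass:model}--\ref{ass:rev} hold. Then
\[
\Delta_n/\rho_n\ge D_\sigma-\oP(1),\qquad D_\sigma:=\chi^2\bigl(Y,X-g(Y)\bigr).
\]
We have $D_\sigma>0$ whenever $(X,Y)$ admits no ANM from $Y$ to $X$. This is automatic if $\{p>0\}$ is an interval, bounded or not. If $D_\sigma>0$ and $\tau_n=o(\rho_n)$, then $\PP(\widehat{\mathrm{dir}}_n=X\to Y)\to1$.
\end{theorem}

\subsection{The Threshold for Collapse}

A tube of width $\sigma_n$ around a curve contains about $n\alpha_n^2/\sigma_n$ points per disc of radius $\alpha_n\le\sigma_n$. This suggests a transition at $\sigma_n\asymp\rho_n$, unless the curve is horizontal. In that case the ranks stretch the tube over the whole square.

\begin{theorem}[Collapse of the reverse cloud]\label{thm:collapse}
Let Assumptions~\ref{ass:model} and~\ref{ass:fwd} hold.
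\begin{enumerate}
\item[(i)] Let $\sigma_n=o(\rho_n)$. Let $\Omega$ be open with $\PP(f(X)\in\Omega)=1$, and let $g\in C^1(\Omega)$. Suppose that $\|\widehat g_k-g\|_H=\oP(1)$ for all $k$ and all compact intervals $H\subset\Omega$. Then
\[
\Delta_n\ge\theta-\oP(1),\qquad\theta:=\PP\bigl(g'(f(X))f'(X)\ne1\bigr).
\]
In particular, $\Delta_n\toP1$ if $\theta=1$.
\item[(ii)] Let $\widehat g_k=m_n$. If $\sigma_n/\rho_n\not\to0$, then $\Delta_n$ does not converge to $1$ in probability. If $\sigma_n/\rho_n\to\infty$, then $\Delta_n\toP0$.
\item[(iii)] Let $\widehat g_k=m_n$. If $f$ is monotone, $\inf|f'|>0$ and $\E|\eps|<\infty$, then $\Delta_n\toP0$ whatever the rate of $\sigma_n$.
\end{enumerate}
\end{theorem}

\section{Examples}\label{sec:examples}

The examples are analytic, and all have $\eps\sim\mathcal N(0,1)$.

\paragraph{Sharpness and an explicit estimator.}
The \emph{interpolated regressogram} divides $\R$ into bins $[jb_n,(j+1)b_n)$, where $1/b_n=\lceil n^{1/3}/\log n\rceil$. It places the mean response of each nonempty bin at the midpoint, interpolates linearly, and extends by constants. It uses no knowledge of $f$ or $\sigma_n$.

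\begin{proposition}[Gaussian noise]\label{prop:gauss}
Let Assumption~\ref{ass:model} hold with $I=[0,1]$ and standard Gaussian noise. Suppose that $p_X$ and $|f'|$ are Lipschitz and bounded away from zero on each piece. Then the oracle regressions satisfy Assumptions~\ref{ass:fwd} and~\ref{ass:rev}, and the following hold.
\begin{enumerate}
\item[(i)] If $f$ is monotone and $\sigma_n\to0$, the oracle score satisfies $\Delta_n/\rho_n\toP D_0<\infty$. Hence the rule abstains with probability tending to one if $\tau_n=C\rho_n$ with $C>D_0$.
\item[(ii)] In the same setting, replace the forward fit by $\widehat f_k(x)=f(x)-M\sigma_nx$. If the constant $M$ is large enough, then $\PP(\Delta_n<0)\to1$.
\item[(iii)] Use the interpolated regressogram in both directions, cross-fitted on $K\ge2$ balanced folds. If $f$ is not affine and $\tau_n=o(\rho_n)$, then $\PP(\widehat{\mathrm{dir}}_n=X\to Y)\to1$ for every bounded sequence $\sigma_n$, convergent or not, with $\sigma_n/b_n\to\infty$.
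\end{enumerate}
\end{proposition}

\paragraph{A folded mechanism.}
Let $X$ be uniform on $[-1,1]$, $f(x)=x^2$ and $\alpha_n=\kappa n^{-2/3}$. By symmetry $m_n=0$, so $\theta=1$. By Theorem~\ref{thm:collapse}, the oracle score tends to $1$ if and only if $\sigma_n=o(n^{-1/3})$. Now fit quadratic polynomials by least squares in both directions, and let $\sigma_n\to0$. By the law of large numbers, the forward coefficients have error $\oP(\sigma_n)$ and the reverse coefficients tend to zero. So Theorem~\ref{thm:small} applies to this estimator at every rate, and $\Delta_n\toP1$ whenever $\sigma_n=o(n^{-1/3})$.

\paragraph{A counterexample to the original statement.}
Let $X$ be uniform on $[0,1]$, $f(x)=e^x$ and $\sigma_n=1/n$, and use oracle regressions. The hypotheses of \cite[Theorem~3.5]{TRA} hold with $I=[-1,2]$ and $J_\eta=[1,e]$ in its notation. Indeed, $\PP(Y_n\in[1,e])\to1$, and the density of $Y_n$ is uniformly bounded below there. The continuous functions $m_n$ converge uniformly to $\log$ on $[1,e]$ by \eqref{eq:envelope} below, so they are equicontinuous. That theorem predicts $\Delta_n\to1$, whereas Proposition~\ref{prop:gauss}(i) shows that $\Delta_n$ has exact order $n^{-1/3}$. The proof in \cite{TRA} treats the reverse copula map as Lipschitz uniformly in $n$. Here that map stretches the residual axis by a factor of order $1/\sigma_n$.

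\medskip
\noindent\textbf{Conclusion.} TRA does not need the reverse cloud to collapse. Its sign is determined by the excess of short MST edges that residual dependence creates, at fixed and at vanishing noise. We have not analyzed data-driven abstention thresholds, which would call for a limit law for the fluctuations of $\Delta_n$.

\section*{Impact Statement}

The guarantees here are asymptotic and assume an unconfounded ANM. They show that a small TRA score can be informative, and also that a regression bias comparable to the noise can reverse its sign. Both facts matter when the score is used to support a causal claim.

\appendix

\section{Background}\label{app:bg}

Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change between occurrences.

\subsection{Minimum spanning trees and merge counts}

Given finitely many points in the plane, join those at distance at most $t$. Let $N_t$ be the number of points minus the number of components. This is the size of a largest forest in the graph. By Kruskal's algorithm, it is also the number of MST edges of length at most $t$. Hence
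\begin{equation}\label{eq:integral}
1-\TP=\frac1{(n-1)(\beta_n-\alpha_n)}\int_{\alpha_n}^{\beta_n}N_t\,dt .
\end{equation}
Adding edges cannot decrease $N_t$. Adding a point increases $N_t$ by the number of components adjacent to it. This number is at most $6$, since two neighbors in the same sector of angle $\pi/3$ are adjacent.

Suppose that $N_t/(\frac\pi2n^2t^2)\ge A-\oP(1)$ at $t=a\alpha_n$, for each fixed $a\in[1,c_\beta]$. Since $N_t$ is monotone in $t$, Riemann sums in \eqref{eq:integral} give $(1-\TP)/\rho_n\ge A-\oP(1)$. The same holds for upper bounds. For such $t$, condition \eqref{eq:window} gives
\begin{equation}\label{eq:scales}
nt^2\to0,\qquad nt/\log n\to\infty,\qquad 1/t=O(n^2t^2).
\end{equation}

\subsection{Concentration}

Let $T$ be a nonnegative integer-valued function of finitely many independent variables. Suppose that changing one variable changes $T$ by at most $6$. Suppose also that whenever $T\ge r$, there are at most $2\lceil r\rceil$ variables whose values alone force $T\ge r$. Talagrand's inequality \cite[Theorem~2.29]{JLR} states that
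\[
\PP(T\le r-s)\,\PP(T\ge r)\le\exp\bigl(-s^2/(288\lceil r\rceil)\bigr),\qquad r,s>0 .
\]
Taking $r$ or $r-s$ equal to a median $m$ gives $\PP(|T-m|\ge s)\le4\exp(-s^2/(288(m+s+1)))$. Thus $|\E T-m|\le C\sqrt{m+1}$. Also $m\le2\E T$. So for each $\eta>0$ there are $c_\eta,x_\eta>0$ with
\begin{equation}\label{eq:tal}
\PP(|T-\E T|>\eta x)\le4e^{-c_\eta x}\qquad\text{for all }x\ge\max\{\E T,x_\eta\}.
\end{equation}
This applies to $N_t$ for independent points, because a forest with $r$ edges involves at most $2r$ points. It still applies if each point may be deleted by a rule that depends only on its own observation.

\subsection{Copulas and total variation}

Let $(B,W)$ have a density. Write $F,Q$ for the marginal distribution functions, $p(w\mid b)$ for the conditional density, and $q(w)=\E\,p(w\mid B)$. The copula density satisfies $\cop(F(B),Q(W))=p(W\mid B)/q(W)$ almost surely. Therefore, with $0/0=0$,
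\begin{equation}\label{eq:chi}
1+\chi^2(B,W)=\int\frac{\E[p(w\mid B)^2]}{\E[p(w\mid B)]}\,dw,
\qquad
\frac{\E[p(w\mid B)^2]}{\E[p(w\mid B)]}\le\sup_bp(w\mid b).
\end{equation}

We also use the following \emph{shift property}. Suppose that $(B_n,W_n)\to(B,W)$ in total variation, and that $d_n$ are deterministic functions with $d_n(B_n)\toP0$. Then $(B_n,W_n+d_n(B_n))\to(B,W)$ in total variation. Indeed, we may replace $(B_n,W_n)$ by $(B,W)$ at a cost $o(1)$. Then $\E\int|p(w-d_n(B)\mid B)-p(w\mid B)|\,dw\to0$, by continuity of translation in $L^1$ and bounded convergence.

\subsection{Nets of Lipschitz functions}\label{app:nets}

On a fixed compact interval, any class of $L$-Lipschitz functions bounded by $M$ contains a uniform $u$-net of log-cardinality $O(L/u+\log(2+M/u))$. This is the classical Kolmogorov--Tikhomirov bound, obtained by rounding function values on a grid.

\section{Proofs}\label{app:proofs}

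\subsection{Theorem~\ref{thm:small}}

\paragraph{Auxiliary lemmas.}
The first two lemmas concern the following setting. For each $n$, let $(B_i,W_i)_{i\le n}$ be i.i.d.\ with law $\mu_n$. Let $\widehat e_1,\dots,\widehat e_K$ be random functions, which may depend on these data. We study the rank cloud of
\[
(B_i,\widehat R_i),\qquad\widehat R_i:=W_i+\widehat e_{k(i)}(B_i).
\]
Call the perturbation $\widehat e$ \emph{negligible} if there are deterministic sets $H_n$, numbers $\delta_n\to0$, and finite families $\mathcal E_n$ of $K$-tuples of measurable functions bounded by $\delta_n$, such that
\[
\PP(B_1\in H_n)\to1,\qquad\log|\mathcal E_n|=o(1/\alpha_n),
\]
and, with probability tending to one, some $e\in\mathcal E_n$ satisfies
\begin{equation}\label{eq:net}
\max_k\sup_{H_n}|\widehat e_k-e_k|\le\delta_n\alpha_n .
\end{equation}
Call it \emph{globally negligible} if moreover $\PP(B_1\in H_n)=1$. For $e\in\mathcal E_n$, put $R_i^e:=W_i+e_{k(i)}(B_i)$. For fixed $e$, the pairs $(B_i,R_i^e)$ are independent.

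Suppose that $\max_k\|\widehat e_k\|_H=\oP(1)$ on a compact interval $H$. Choose $\delta_n\to0$ so that this norm is at most $\delta_n^2$ with probability tending to one. Appendix~\ref{app:nets} gives a $\delta_n\alpha_n$-net on $H$ of log-cardinality $O(\delta_n/\alpha_n+\log n)=o(1/\alpha_n)$. So $\widehat e$ is globally negligible if $B_1\in H$ almost surely.

The same construction works on finite unions of compact intervals. Suppose that $\max_k\|\widehat e_k\|_H=\oP(1)$ for all compact intervals $H$ in an open set $\Omega$, and that $B_1$ converges in law to a variable in $\Omega$. Letting $H_n$ exhaust $\Omega$ slowly enough shows that $\widehat e$ is negligible.

\begin{lemma}[Dependence creates short edges]\label{lem:lower}
Suppose that $\mu_n$ converges in total variation to the law of a pair $(B,W)$ with a density, and that $\widehat e$ is negligible. Then
\[
(1-\TP)/\rho_n\ge1+\chi^2(B,W)-\oP(1).
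\]
\end{lemma}

\begin{lemma}[Matching upper bound]\label{lem:upper}
Let each $\mu_n$ have a density. Suppose either that $\widehat e=0$ and $\mathcal E_n=\{0\}$, or that $\widehat e$ is globally negligible and the conditional densities of $W_1$ given $B_1$ are bounded uniformly in $n$. Let $\chi^2_{n,e}$ be the contingency of the average over $i$ of the laws of $(B_i,R_i^e)$. If $\limsup_n\max_{e\in\mathcal E_n}\chi^2_{n,e}\le D<\infty$, then
\[
(1-\TP)/\rho_n\le1+D+\oP(1).
\]
\end{lemma}

\begin{lemma}[Folds create many short edges]\label{lem:fold}
Let $\sigma_n\to0$, let $f$ be non-monotone, and let Assumptions~\ref{ass:model} and~\ref{ass:rev}(b) hold. For each $\delta>0$ there is $c>0$ with
\[
\liminf_n\PP\bigl(1-\TP_{X|Y}\ge c\min\{1,\rho_n/\sigma_n\}\bigr)\ge1-\delta .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:small}]
Dividing all residuals by $\sigma_n$ does not change their ranks.

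\emph{Step 1 (forward direction).} Take
\[
B_i=X_i,\qquad W_i=\eps_i+(f-f_n)(X_i)/\sigma_n,\qquad\widehat e_k=(f_n-\widehat f_k)/\sigma_n .
\]
By Assumption~\ref{ass:fwd}, $\widehat e$ is globally negligible. By the shift property, $\mu_n$ converges to the law of $(X,\eps)$. Lemma~\ref{lem:lower} gives the lower bound in (i).

For each $e\in\mathcal E_n$, the conditional densities of the average law in Lemma~\ref{lem:upper} are mixtures of translates of $p$. The translations are smaller than some $\delta_n'\to0$ that does not depend on $e$. By \eqref{eq:chi}, Assumption~\ref{ass:model} and dominated convergence,
\[
1+\max_e\chi^2_{n,e}\le\int\sup_{|u|<\delta_n'}p(z+u)\,dz\to1 .
\]
Lemma~\ref{lem:upper} completes (i). This step did not use $\sigma_n\to0$.

\emph{Step 2 (reverse direction, monotone case).} The pair $(Y_n,(X-h(Y_n))/\sigma_n)$ has density
\[
(y,w)\mapsto p_X\bigl(h(y)+\sigma_nw\bigr)\;p\Bigl(\frac{y-f(h(y)+\sigma_nw)}{\sigma_n}\Bigr),
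\]
read as zero when $h(y)+\sigma_nw\notin I$. For almost every $(y,w)\in f(I)\times\R$, this converges to $p_X(h(y))\,p(-f'(h(y))w)$. The limit is the probability density of $(f(X),-\eps/f'(X))$, so Scheff\'e's lemma gives convergence in total variation. By the shift property and Assumption~\ref{ass:rev}(a), we may replace $h$ by $g_n$.

Apply Lemma~\ref{lem:lower} with $B_i=Y_{n,i}$, $W_i=(X_i-g_n(Y_{n,i}))/\sigma_n$ and $\widehat e_k=(g_n-\widehat g_k)/\sigma_n$. Contingency is invariant under strictly monotone changes of either coordinate, so
\[
(1-\TP_{X|Y})/\rho_n\ge1+D_0-\oP(1).
\]
Subtracting (i) gives the inequality in (ii).

If $f$ is affine, then $D_0=0$. Conversely, if $D_0=0$, the law of $\eps/f'(x)$ is the same for almost every $x$. The smallest median of $|\eps|$ is positive, so $|f'|$ is almost everywhere constant. As $f$ is continuous, monotone and piecewise $C^1$, it is affine.

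\emph{Step 3 (non-monotone case and decision).} We have $\rho_n=o(\min\{1,\rho_n/\sigma_n\})$, so (iii) follows from Lemma~\ref{lem:fold} and (i). Thus for every non-affine $f$ there is $d>0$ with $\PP(\Delta_n>d\rho_n)\to1$. Eventually $\tau_n<d\rho_n$.
\end{proof}

\subsubsection{Proof of lemmas}

In the first two proofs, fix $a\in[1,c_\beta]$ and $\eta\in(0,1/20)$, and put $t=a\alpha_n$. Partition $[0,1]$ into \emph{cells} of equal length $\ell\in[\eta t/2,\eta t]$. Write $\widehat N_t$ for the merge count of the rank cloud.

\begin{proof}[Proof of Lemma~\ref{lem:lower}]
Let $F,Q$ be the marginal distribution functions of $(B,W)$, and let $\cop$ be its copula density. Put $Z_i^e=(F(B_i),Q(R_i^e))$. By the shift property, the law of $Z_i^e$ converges in total variation to $\cop(z)\,dz$, uniformly in $i$ and $e\in\mathcal E_n$.

\emph{Step 1 (most indices are regular).} Call $i$ \emph{regular for $e$} if $B_i\in H_n$ and $Q$ maps $[R_i^e-\delta_n\alpha_n,R_i^e+\delta_n\alpha_n]$ into a single cell. This depends only on observation $i$. Since $Q$ is differentiable almost everywhere and $W$ has a density,
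\[
Q(W+\delta_n\alpha_n)-Q(W-\delta_n\alpha_n)=\OP(\delta_n\alpha_n)=\oP(\ell).
\]
The distance from $Q(W)$ to the nearest cell endpoint is uniform on $[0,\ell/2]$. Hence $i$ is regular with probability $1-o(1)$, uniformly in $i$ and $e$. Since $\log|\mathcal E_n|=o(n)$, Hoeffding's inequality and a union bound show that the number of irregular indices is $\oP(n)$, uniformly in $e$.

\emph{Step 2 (few cells are heavy).} Let $n_J^e$ count the values $Q(R_i^e)$ in cell $J$. By Cauchy--Schwarz and the convergence in total variation,
\[
\E\sum_J|n_J^e-n\ell|\le\sqrt{n/\ell}+o(n)=o(n),
\]
uniformly in $e$. One observation changes this sum by at most $2$. By the bounded-differences inequality and a union bound, its maximum over $e$ is $\oP(n)$.

Let $\widehat n_J$ count the values $Q(\widehat R_i)$ in $J$. If $e$ satisfies \eqref{eq:net} and $i$ is regular, then $Q(\widehat R_i)$ and $Q(R_i^e)$ lie in the same cell. By Step~1, $\sum_J|\widehat n_J-n\ell|=\oP(n)$. The same bound holds for the counts of the $F(B_i)$. Call a cell \emph{heavy} if either of these two counts exceeds $(1+\eta)n\ell$. There is then a deterministic $\zeta_n\to0$ such that, with probability tending to one, at most $\zeta_n/\ell$ cells are heavy.

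\emph{Step 3 (first moment).} Fix $e\in\mathcal E_n$ and a deterministic set $S$ of at most $\zeta_n/\ell$ cells. Retain $Z_i^e$ if $i$ is regular and both coordinates of $Z_i^e$ are at distance more than $t$ from every cell of $S$. Let $T_{e,S}$ be the merge count of the retained points at radius $s=(1-5\eta)t$. The $t$-neighborhood of $S$ has length $O(\zeta_n)$, and $\cop$ has uniform marginals. So each point is retained with probability $1-o(1)$, uniformly in $i,e,S$.

Fix $M<\infty$. To bound $\E T_{e,S}$ from below, delete further points independently, so that the sub-probability law of each retained point is replaced by its minimum with $(\cop\wedge M)\,dz$. The resulting densities $\cop_i$ are at most $M$. They converge to $\cop\wedge M$ in $L^1$, hence in $L^2$, uniformly in $i,e,S$. The merge count is at least the number of components with exactly two points. Therefore
\begin{align*}
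\E T_{e,S}&\ge(1-2\pi Mns^2)\sum_{i<j}\iint\mathbf 1\{\|z-z'\|\le s\}\,\cop_i(z)\cop_j(z')\,dz\,dz'\\
&=\frac\pi2n^2s^2\Bigl(\int(\cop\wedge M)^2+o(1)\Bigr),
\end{align*}
uniformly in $(e,S)$. The last equality uses continuity of translation in $L^2$ and $ns^2\to0$.

\emph{Step 4 (union bound and return to ranks).} The number of pairs $(e,S)$ is $\exp(o(1/t))$, which is $\exp(o(n^2t^2))$ by \eqref{eq:scales}. Apply \eqref{eq:tal} with $x=\E T_{e,S}\ge cn^2t^2$. With probability tending to one, $T_{e,S}\ge(1-\eta)\E T_{e,S}$ for all pairs simultaneously.

Now choose $e$ satisfying \eqref{eq:net}, and let $S$ be the set of heavy cells. Consider two retained points within distance $s$, and suppose they differ by $d$ in one coordinate. The segment between these coordinate values meets at most $d/\ell+2$ cells, none of them heavy. Since $F$ and $Q$ are nondecreasing, the two ranks in that coordinate differ by at most $(1+\eta)n(d+2\ell)$. The distance in the rank cloud is thus at most $(1+\eta)(s+2\sqrt2\,\ell)\le t$. Hence $\widehat N_t\ge T_{e,S}$, and
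\[
\frac{\widehat N_t}{\frac\pi2n^2t^2}\ge(1-\eta)(1-5\eta)^2\int(\cop\wedge M)^2-\oP(1).
\]
Let $\eta\downarrow0$ and $M\uparrow\infty$, and use \eqref{eq:integral}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:upper}]
Let $F_n$ be the distribution function of $B_1$, and let $Q^e$ be the average of the distribution functions of the $R_i^e$. This time put $Z_i^e=(F_n(B_i),Q^e(R_i^e))$. The average law of these points has uniform marginals and a density $\cop^e$ with $\int(\cop^e)^2=1+\chi^2_{n,e}$.

\emph{Step 1 (independent points).} Let $T_e$ be their merge count at radius $s=(1+11\eta)t$. It is at most the number of pairs within distance $s$. By Cauchy--Schwarz,
\[
\E T_e\le\frac{n^2}2\iint\mathbf 1\{\|z-z'\|\le s\}\,\cop^e(z)\cop^e(z')\,dz\,dz'\le\frac\pi2n^2s^2(1+\chi^2_{n,e}).
\]
Since $\log|\mathcal E_n|=o(n^2t^2)$, inequality \eqref{eq:tal} gives $\max_eT_e\le\frac\pi2n^2s^2(1+D+\oP(1))$.

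\emph{Step 2 (few points lie near a thin cell).} Fix $e$ and one of the two coordinates. Write $v_i$ for that coordinate of $Z_i^e$. Call a cell \emph{thin} if it contains fewer than $(1-\eta)n\ell$ of the $v_i$. Put $r=\lceil\eta^2nt^2/(21\ell)\rceil$, so that $nr\ell\sim\eta^2n^2t^2/21$.

Consider a fixed set of $r$ cells. By Chernoff's bounds, they are all thin with probability at most $\exp(-\eta^2nr\ell/2)$. Their $2t$-neighborhood has length at most $5rt$, so it contains more than $10nrt$ of the $v_i$ with probability at most $\exp(-5nrt/3)$. The number of such sets is at most $\ell^{-r}=\exp(o(nr\ell))$, by \eqref{eq:scales}. Also, $10nrt\le\eta n^2t^2$ for large $n$.

Hence, with probability at least $1-e^{-cn^2t^2}$, there are fewer than $r$ thin cells, and at most $\eta n^2t^2$ of the $v_i$ lie within $2t$ of one. With probability tending to one, this holds for both coordinates and all $e$.

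\emph{Step 3 (return to ranks).} Choose $e$ satisfying \eqref{eq:net}, and discard the at most $2\eta n^2t^2$ indices found in Step~2. Let $\widehat v_i$ be $F_n(B_i)$ or $Q^e(\widehat R_i)$, according to the coordinate. For large $n$ we have $|\widehat v_i-v_i|\le\ell$ for all $i$, because either $\widehat e=0$ or the functions $Q^e$ are uniformly Lipschitz.

Take remaining indices $i,j$ with $v_i\le v_j$, and put $d=\min\{v_j-v_i,2t\}$. Every index $l$ with $v_i+2\ell<v_l<v_i+d-2\ell$ satisfies $\widehat v_i<\widehat v_l<\widehat v_j$. This interval contains at least $d/\ell-6$ whole cells, none of them thin. So the ranks of $i$ and $j$ in the full sample differ by at least $(1-\eta)n(d-6\ell)$.

If their normalized ranks differ by $d'\le t$, it follows for large $n$ that $d\le(1+2\eta)d'+6\eta t<2t$. In particular $d=v_j-v_i$. Combining the two coordinates, remaining points within distance $t$ in the rank cloud satisfy $\|Z_i^e-Z_j^e\|\le(1+2\eta+6\sqrt2\,\eta)t\le s$. Each discarded point accounts for at most $6$ merges, so
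\[
\widehat N_t\le T_e+12\eta n^2t^2 .
\]
Use Step~1, let $\eta\downarrow0$, and apply \eqref{eq:integral}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fold}]
Put $t=\alpha_n$ and $w_n=\max\{\sigma_n,nt^2\}$, so that $w_n\to0$ and $t/w_n\to0$. By \eqref{eq:integral}, it suffices to show that $\widehat N_t\ge cn^2t^2/w_n$ with probability at least $1-\delta-o(1)$.

\emph{Step 1 (two branches).} There are two adjacent pieces on which $f$ has opposite monotonicity. Their images overlap in an open interval, which $f(X)$ hits with positive probability. Choose a nondegenerate interval $H=[y_0,y_1]\subset\Omega$ inside this overlap. Near $H$, the two inverse branches $h_1,h_2$ are $C^1$, with $h_1'>0>h_2'$.

Since $p$ is almost everywhere continuous, it is bounded below by a positive constant on some nondegenerate compact interval $E$. On the event that $X$ lies in branch $j$, the pair $(Y_n,\eps)$ has density
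\[
p_X\bigl(h_j(y-\sigma_nz)\bigr)\,|h_j'(y-\sigma_nz)|\,p(z)\ge c\qquad\text{on }H\times E,
\]
for large $n$.

Let $k$ be a largest fold. Choose $L$ so that $\Lip_H(\widehat g_k)\le L$ with probability at least $1-\delta$ for large $n$. Shifting all residuals by a common number preserves their ranks. So on this event we may assume that $\widehat g_k$ belongs to the class of $L$-Lipschitz functions on $H$ that vanish at $y_0$. Let $u=\eta t$, with a constant $\eta$ chosen below, and let $\mathcal G$ be a $u$-net in this class with $\log|\mathcal G|=O(1/u)$.

\emph{Step 2 (a regression cannot flatten both branches).} Cut $H$ into \emph{columns} of length in $[u/2,u]$, and $E$ into \emph{strips} of length in $[u/(2w_n),u/w_n]$. Cut the residual axis into \emph{rows} of length $u$. A \emph{box} consists of a branch, a column and a strip. Each box has probability at least $cu^2/w_n$.

For $\gamma\in\mathcal G$, the function $\phi_j(y,z)=h_j(y-\sigma_nz)-\gamma(y)$ oscillates by $O(u)$ on a box. The \emph{shadow} of a box is the set of rows that meet the closed $u$-neighborhood of its image under $\phi_j$. It consists of at most $C_1$ consecutive rows.

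For $z\in E$, the difference $\phi_1-\phi_2$ does not involve $\gamma$, and it increases by at least a fixed $2d>0$ between $y_0$ and $y_1$. So for one of the two branches, the range of $\phi_j(\cdot,z)$ is an interval of length at least $d$. Fix one $z$ in each strip, and take values in that range spaced $3C_1u$ apart. This yields, in each strip, at least $c_1/u$ boxes with distinct columns and pairwise disjoint shadows. The constants $C_1,c_1$ do not depend on $\eta$ or $\gamma$. Set $\eta=c_1/(4C_1+4)$.

\emph{Step 3 (uniform count).} Let $S$ be a set of at most $c_1/(2u)$ rows and columns. Call a box \emph{clear} if its column and its shadow avoid $S$. By Step~2, each strip has at least $c_1/(2u)$ clear boxes. In total there are at least $cw_n/t^2$.

Let $T_{\gamma,S}$ count the clear boxes that contain at least two observations from fold $k$. The fold has at least $n/K$ observations, and $nt^2/w_n\le1$. So each box contains at least two of them with probability at least $c(nt^2/w_n)^2$, and
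\[
\E T_{\gamma,S}\ge cn^2t^2/w_n .
\]
All shadows lie in a fixed bounded interval, so only $\exp(O(1/t))$ pairs $(\gamma,S)$ need to be considered. By \eqref{eq:scales}, $1/t=o(n^2t^2/w_n)$. The statistic $T_{\gamma,S}$ meets the conditions for \eqref{eq:tal}. Hence, with probability tending to one, $T_{\gamma,S}\ge cn^2t^2/w_n$ for all pairs.

\emph{Step 4 (return to ranks).} Choose $\gamma$ within $u$ of $\widehat g_k$. Let $S$ consist of the rows containing more than $4nu/c_1$ of the $n$ residuals and the columns containing more than $4nu/c_1$ of the $Y_{n,i}$. Then $|S|\le c_1/(2u)$. Two observations from fold $k$ in a clear box have residuals in its shadow. Their distance in the rank cloud is therefore at most $4(C_1+1)u/c_1=t$. Different boxes give disjoint pairs, so $\widehat N_t\ge T_{\gamma,S}$.
\end{proof}

\subsection{Theorem~\ref{thm:fixed}}

\begin{proof}
\emph{Step 1 (the score).} The density $p_X(x)\,p((y-f(x))/\sigma_n)/\sigma_n$ of $(X,Y_n)$ converges almost everywhere to that of $(X,Y)$. By Scheff\'e's lemma and the shift property, $(Y_n,X-g_n(Y_n))$ converges in total variation to $(Y,X-g(Y))$, which has a density. Lemma~\ref{lem:lower} with $\widehat e_k=g_n-\widehat g_k$ gives $(1-\TP_{X|Y})/\rho_n\ge1+D_\sigma-\oP(1)$. Subtracting the forward limit from Step~1 of the proof of Theorem~\ref{thm:small} gives the bound on $\Delta_n$, and hence the statement on the decision.

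\emph{Step 2 (positivity).} If $D_\sigma=0$, then $\xi=X-g(Y)$ is independent of $Y$, which is an ANM from $Y$ to $X$. In any such model, almost all conditional laws of $X$ given $Y=y$ are translates of the law of $\xi$, and this law has a density $p_\xi$. We rule this out when $\{p>0\}$ is an interval.

If the interval is $\R$, these conditional laws all have support $I$. So $g(Y)$ is almost surely constant, and $X$ is independent of $Y$. This forces $f$ to be constant, which is excluded.

Otherwise, changing signs if necessary, $\eps$ has a finite essential supremum $z^*$. For each $\delta>0$, the event $Y>\max f+\sigma z^*-\delta$ has positive probability. On it, $X$ lies in $\{f>\max f-\delta\}$. The Lebesgue measure of $\{p_\xi>0\}$ is thus at most that of this set, which tends to zero with $\delta$. This is a contradiction.
\end{proof}

\subsection{Theorem~\ref{thm:collapse}}

\begin{proof}
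Step~1 of the proof of Theorem~\ref{thm:small} gives $\TP_{Y|X}\toP1$, so only the reverse cloud matters.

\emph{Part (i).} Assume $\theta>0$. Put $t=\alpha_n$ and fix $\eta>0$. Consider the points $x$ inside a piece for which $f(x)\in\Omega$ and $g'(f(x))f'(x)\ne1$. They form an open set of probability $\theta$. Choose a finite union $A$ of compact intervals in it, and $M<\infty$, with $\PP(X\in A,|\eps|\le M)\ge\theta-\eta$. On $A\times[-M,M]$, consider the $K+1$ maps
\[
y(x,z)=f(x)+\sigma_nz,\qquad r_k(x,z)=x-\widehat g_k(y(x,z)).
\]
The $x$-derivative of $x-g(y(x,z))$ converges uniformly to $1-g'(f(x))f'(x)$, and $\widehat g_k-g$ has Lipschitz constant $\oP(1)$ on the relevant intervals. So, with probability tending to one, all these maps are bi-Lipschitz in $x$ on each component of $A$, with fixed constants, and $O(\sigma_n)$-Lipschitz in $z$.

Cut $A\times[-M,M]$ into a grid of boxes with sides of order $t$ and $\min\{1,t/\sigma_n\}$. Each map oscillates by $O(t)$ on a box. The number of boxes is
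\[
G_n=O(1/t+\sigma_n/t^2)=o(n).
\]
Cut the $y$-axis and the residual axis into intervals of length $t$. Call an interval heavy if it contains more than $\Lambda nt$ sample values. At most $2/(\Lambda t)$ intervals are heavy. Call a box \emph{spoiled} if its image under one of the maps meets a heavy interval of the corresponding axis.

By the bi-Lipschitz property, one heavy interval spoils $O(1)$ boxes in each strip of $z$-values. The spoiled boxes thus have total area $O(1/\Lambda)$. Since $(X,\eps)$ has a density, their total probability is at most $\eta$ for a large constant $\Lambda$. The sum over all boxes of the absolute differences between empirical and true probabilities has mean at most $\sqrt{G_n/n}\to0$. So at least $(\theta-2\eta-\oP(1))n$ observations lie in unspoiled boxes.

The observations of one fold in one unspoiled box lie in a square of side $O(\Lambda t)$ in the rank cloud. They therefore meet $O(\Lambda^2)$ components at radius $t$. The whole cloud has at most $O(\Lambda^2G_n)+(1-\theta+2\eta+\oP(1))n$ components. By \eqref{eq:integral}, $\TP_{X|Y}\le1-\theta+2\eta+\oP(1)$. Let $\eta\downarrow0$.

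\emph{Parts (ii) and (iii).} Let $R_n=X-m_n(Y_n)$. In (ii), $R_n=\OP(s_n)$ with $s_n=1$. In (iii), $h$ is Lipschitz, so $|X-h(Y_n)|\le C\sigma_n|\eps|$. Then $\E|R_n|\le2C\sigma_n\E|\eps|$, and we may take $s_n=\sigma_n$.

Let $q_n$ be the density of $R_n$. Since $\PP(|R_n|\le Ms_n,\ q_n(R_n)\le\delta/s_n)\le2M\delta$, we have $1/q_n(R_n)=\OP(s_n)$. Similarly, $1/p_{Y_n}(Y_n)=\OP(1)$. Let $Z$ be the population copula transform of $(Y_n,R_n)$, with density $\cop_n$. Then
\[
\cop_n(Z)=\frac{p_X(X)\,p(\eps)}{\sigma_n\,p_{Y_n}(Y_n)\,q_n(R_n)}=\OP(s_n/\sigma_n).
\]
Put $\nu_n(z)=\PP(\|Z-z\|_\infty\le2\beta_n)$. By Fubini's theorem,
\[
\E\bigl[\nu_n(Z)\mathbf 1\{\cop_n(Z)\le\Lambda\}\bigr]\le\Lambda\int\nu_n\le16\Lambda\beta_n^2\qquad\text{for all }\Lambda>0 .
\]
It follows that $n\nu_n(Z)=\OP(\rho_ns_n/\sigma_n)$.

Let $Z_1,\dots,Z_n$ be the transformed observations. Apply Chernoff's bound on a grid of mesh about $\beta_n/4$, and use \eqref{eq:scales}. With probability tending to one, in each coordinate, every subinterval of $[0,1]$ of length $2\beta_n$ contains more than $(n+1)\beta_n$ sample values. On this event, if $\|Z_i-Z_j\|_\infty>2\beta_n$ for all $j\ne i$, then $i$ is isolated in the rank cloud at radius $\beta_n$. By \eqref{eq:integral}, $(n-1)\TP_{X|Y}+1$ is at least the number of isolated points. Thus
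\[
\E\,\TP_{X|Y}\ge\E\bigl[(1-\nu_n(Z))^{n-1}\bigr]-o(1).
\]
If $\rho_ns_n/\sigma_n\to0$, the right side tends to one, so $\Delta_n\toP0$. This proves (iii) and the second claim of (ii). If $\sigma_n/\rho_n\not\to0$, then $n\nu_n(Z)=\OP(1)$ along a subsequence. There the right side stays bounded away from zero, which excludes $\Delta_n\toP1$.
\end{proof}

\subsection{Proposition~\ref{prop:gauss}}

\begin{proof}
If $\sigma>0$, take $\Omega=\R$. If $\sigma=0$, let $\Omega$ be $f(I)$ with the images of the breakpoints removed.

\emph{Step 1 (the oracle).} Assumption~\ref{ass:fwd} is trivial. Let $\varphi_n$ be the $\mathcal N(0,\sigma_n^2)$ density, and put $u_j(y)=\sum_{x:f(x)=y}x^jp_X(x)/|f'(x)|$ for $j=0,1$. Then $m_n=(u_1*\varphi_n)/(u_0*\varphi_n)$. Each $u_j$ is piecewise Lipschitz, with jumps only at images of breakpoints. On a compact interval in $\Omega$, the denominator is bounded below and both convolutions have bounded derivatives, uniformly in $n$. For $\sigma=0$, this uses $\varphi_n(z)\le1/|z|$ to control the jumps. So the $m_n$ are locally Lipschitz on $\Omega$, uniformly in $n$. When $\sigma>0$, they converge to $\E[X\mid Y=\cdot\,]$. This gives cases (b) and (c) of Assumption~\ref{ass:rev}.

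Now let $f$ be monotone and $\sigma_n\to0$. Given $Y_n=y$, the density of $(X-h(y))/\sigma_n$ at $w$ is proportional to
\[
p_X\bigl(h(y)+\sigma_nw\bigr)e^{-sv-v^2/2},\qquad
s=\frac{\operatorname{dist}(y,f(I))}{\sigma_n},\quad
v=\frac{|f(h(y)+\sigma_nw)-f(h(y))|}{\sigma_n}.
\]
On the support, $c|w|\le v\le C|w|$. The normalizing integral is at least $c/(1+s)$, and $v^2/2\ge v-1/2$. So the conditional density is at most
\begin{equation}\label{eq:envelope}
C(1+s)\,e^{-c(1+s)|w|}.
\end{equation}
For $y\in f(I)$, it is also at most $Ce^{-cw^2}$. By dominated convergence, it tends to the $\mathcal N(0,f'(h(y))^{-2})$ density, locally uniformly in $(y,w)\in\Omega\times\R$. Its mean $(m_n(y)-h(y))/\sigma_n$ is $O(1/(1+s))$ and tends to zero locally uniformly on $\Omega$. This gives case (a), with $g_n=m_n$.

\emph{Step 2 (part (i)).} Let $p_n(w\mid y)$ be the conditional density of $(X-m_n(Y_n))/\sigma_n$. By the bounds on the mean, it has the same limit and also satisfies \eqref{eq:envelope}. At $y=Y_n$ we have $s\le|\eps|$, and $Y_n\to f(X)\in\Omega$ almost surely. So, for each $w$, the two expectations in \eqref{eq:chi} converge to those of $(f(X),-\eps/f'(X))$, and the limiting denominator is positive.

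For $|w|\ge1$, their ratio is at most $\sup_yp_n(w\mid y)\le Ce^{-c|w|}$. For $|w|\le1$, the numerator is at most $C\,\E(1+|\eps|)^2$, and the denominator is bounded below by the locally uniform convergence. Dominated convergence gives $\chi^2(Y_n,X-m_n(Y_n))\to D_0<\infty$. Lemma~\ref{lem:upper} with $\widehat e=0$ and Theorem~\ref{thm:small} now give $(1-\TP_{X|Y})/\rho_n\toP1+D_0$ and $\Delta_n/\rho_n\toP D_0$.

\emph{Step 3 (part (ii)).} The forward residual is $\sigma_n(\eps+MX)$. By Lemma~\ref{lem:lower} and Step~2,
\[
-\Delta_n/\rho_n\ge\chi^2(X,\eps+MX)-D_0-\oP(1).
\]
As $M\to\infty$, the copula of $(X,\eps+MX)$ gives mass tending to one to each neighborhood $O$ of the diagonal. Since $\int\cop^2\ge(\int_O\cop)^2/|O|$, its contingency tends to infinity. It therefore exceeds $D_0$ for large $M$.

\emph{Step 4 (part (iii)).} By passing to subsequences, we may assume that $\sigma_n$ converges. Define $f_n,g_n$ as the regressograms built from population bin means. Consider the forward bins in $I$, or the reverse bins near a compact interval in $\Omega$. There are $O(1/b_n)$ of them, each of probability at least $cb_n$. With probability tending to one, each contains at least $cnb_n$ training points.

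Suppose that the centered response within each bin is sub-Gaussian with scale $O(s_n)$. Conditioning on bin membership and taking a union bound, the largest error of a bin mean is
\[
\OP\Bigl(s_n\sqrt{\log n/(nb_n)}\Bigr)=\OP(s_nb_n/\log n).
\]
The interpolated error then has supremum and Lipschitz constant $\oP(s_n)$.

In the forward direction we may take $s_n=\sigma_n$, and $\sup_I|f_n-f|=O(b_n)=o(\sigma_n)$. In the reverse direction we may always take $s_n=1$. In case (a) we may take $s_n=\sigma_n$, by the bound $Ce^{-cw^2}$ in Step~1. Finally, the local Lipschitz bound on $m_n$ shows that, on compact intervals in $\Omega$, the function $g_n$ has bounded Lipschitz constant and $g_n-m_n=O(b_n)=o(\sigma_n)$. Assumptions~\ref{ass:fwd} and~\ref{ass:rev} follow, and Theorems~\ref{thm:small} and~\ref{thm:fixed} complete the proof.
\end{proof}

\end{document}
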